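# Re-training Is Cooling in Stochastic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the policies obtained by repeatedly re-training a goal-conditioned model on its own successful trajectories. Karwowski and Douglas (2025) showed that, under deterministic dynamics, $k$ rounds of re-training equal one conditioning at inverse temperature $k$, and that this fails under stochastic dynamics. We extend the correspondence to arbitrary finite MDPs, episodic or discounted, by lowering the temperature of the actions alone. In value, $k$ rounds lie between inverse temperatures $k$ and $\rho k$. We determine the best possible constant $\rho$, which also bounds the distance between the two policies and equals $1$ in the deterministic case. In every MDP, after $n$ initial rounds, any number of further rounds can be replaced by one cooling step, with error at most $L^2/(n+1)$ in every log-probability. Here $L$ is the KL divergence of an optimal policy from the prior. No temperature rule improves on this order, whereas reproducing $k$ rounds exactly takes $k$ backward passes.

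## 1 INTRODUCTION

A generative model over actions can be pushed towards a goal in several ways. One can condition it on success and re-train it on the result, repeatedly. One can fold the resulting posterior into the reward. Or one can condition once, at a lower temperature.

The main theorem of Karwowski and Douglas (2025) says that these procedures trace the same sequence of policies when the dynamics are deterministic. For stochastic dynamics, only the equality between re-training and folding remains. The lost equality is the one that saves computation, since it replaces $k$ rounds by one. The authors name the stochastic case and the infinite horizon as open directions.

A small example shows what goes wrong.

**Example 1.1 (River crossing).** A traveller chooses between a bridge and a ford, with a uniform prior. The bridge gives reward $\log\frac12$, that is, success with probability $\frac12$. At the ford the water is low with probability $\frac13$, and success is then certain. Otherwise success is impossible.

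After $k$ rounds of re-training, the odds of ford to bridge are $(2/3)^k$. Multiplying the reward by $k$ and conditioning once gives odds $2^k/3$. The two sequences converge to opposite actions.

Multiplying the reward by $k$ asks the traveller to be lucky $k$ times on the bridge, but only once with the water. The remedy is to average over the environment first and to raise to the power $k$ afterwards. We call this *cooling the actions*. It repairs the example exactly. When further decisions follow a random transition, however, different branches of the future improve at different times, and exact equality is lost. We determine how large the discrepancy can be.

### 1.1 Contributions and outline

Section 2 reviews related work, Section 3 fixes notation, and Section 4 describes cooling. Our results are in Sections 5 and 6.

- Theorem 5.1 compares re-training with cooling under arbitrary dynamics, in value, in KL divergence and action by action. It contains the deterministic equivalence as a special case. Theorem 6.1 shows that its constant is exactly optimal for the first two comparisons.
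- Theorem 5.2 shows that in every MDP the two procedures become arbitrarily close after a burn-in, uniformly over all later rounds. Theorem 6.2 gives a lower bound of the same order for every temperature rule.
- Proposition 6.3 shows that the error cannot be removed with fewer than $k$ backward passes.

Section 7 discusses limitations. All proofs are in Appendix A.

## 2 RELATED WORK

**Equivalences between iteration and temperature.** The closest work is Karwowski and Douglas (2025), which builds on Douglas et al. (2024). Shu et al. (2026) give the corresponding identity for iterated weighted fine-tuning on whole completions. Müller and Cayci (2024) show, for stochastic dynamics, that the continuous-time natural policy gradient flow follows the path of entropy-regularised optima. Re-training is a discrete update with no step size to send to zero, and our lower bounds show that it satisfies no such exact identity.

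**Success conditioning** is the EM algorithm for control (Dayan and Hinton, 1997; Toussaint and Storkey, 2006), also known as reward-weighted regression. Štrupl et al. (2022) prove monotone improvement and global convergence. Russo (2026) identifies a single step as a $\chi^2$ trust-region update. Brun and Sun (2026) derive iteration bounds from a product formula for the iterates, which we also use. These results concern one step or the approach to optimality, while we describe the intermediate policies. One of our steps, that EM never moves away from an optimum in KL divergence, follows an idea of Csiszár and Tusnády (1984).

**Separate temperatures for agent and environment.** The optimism of control as inference is discussed by Levine (2018). Our cooling recursion is a case of the generalised optimality equations of Ortega and Braun (2012), who also give the free-energy formulation behind Proposition 4.2. Related smoothings of planning appear in Liu and Ihler (2012), who use both annealing and proximal iterations, and in Lázaro-Gredilla et al. (2024). The recursion itself is therefore known. Our contribution is its quantitative relation to re-training.

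## 3 PRELIMINARIES

An MDP has finitely many states and actions, a terminal state $\bot$, dynamics $\tau(s'|s,a)$, rewards $r(s,a)\in[-\infty,0]$ and a prior $p(a|s)$. We assume that, for some $N_0$ and $c<1$, under every policy and from every state the episode outlasts $N_0$ steps with probability at most $c$. This covers a finite horizon, with time included in the state. It also covers discounting, implemented as termination with probability $1-\gamma$ at each step.

Given a trajectory, the success event $\mathcal O$ has probability $\exp\sum_t r(s_t,a_t)$. We write
$$v^\pi(s)=\mathbb P_\pi(\mathcal O\mid s),\qquad q^\pi(s,a)=\mathbb P_\pi(\mathcal O\mid s,a),\qquad V^\pi=\log v^\pi,\qquad Q^\pi=\log q^\pi ,$$
with $v^\pi(\bot)=1$. The last two are the soft value functions of Karwowski and Douglas.

A state is *live* if $v^p(s)>0$. A pair $(s,a)$ is *live* if $p(a|s)q^p(s,a)>0$, and its *successors* are the live states $s'$ with $\tau(s'|s,a)>0$. Nothing else contributes to success. From now on, all sums, maxima, paths and statements range over live states, live pairs and their successors.

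*Re-training* is the iteration
$$\pi_0=p,\qquad \pi_{k+1}=\mathcal G(\pi_k),\qquad \mathcal G(\pi)(a|s)=\pi(a|s)\,e^{Q^\pi(s,a)-V^\pi(s)}.$$
By Bayes' rule, a trajectory of $\pi$ conditioned on $\mathcal O$ is a Markov chain with actions drawn from $\mathcal G(\pi)$ and transitions drawn from
$$\tau^\pi(s'|s,a)=\tau(s'|s,a)\,e^{r(s,a)+V^\pi(s')-Q^\pi(s,a)}.$$
We abbreviate $v^{\pi_k},q^{\pi_k},V^{\pi_k},Q^{\pi_k},\tau^{\pi_k}$ to $v_k,q_k,V_k,Q_k,\tau_k$.

Let $\pi^*$ be a policy that maximises $v^\pi$ at every state, with values $v^*$ and $V^*$. Its distance from the prior is
$$L=\max_s L(s),\qquad L(s)=\mathbb E_{\pi^*}\Big[\sum_t\log\frac{\pi^*(a_t|s_t)}{p(a_t|s_t)}\;\Big|\;s_0=s,\ \mathcal O\Big].$$
This is always finite. For a uniform prior on $A$ and episodes of at most $T$ actions, $L\le T\log|A|$, whatever the dynamics and rewards.

## 4 COOLING THE ACTIONS

**Definition 4.1 (Cooling).** For $\beta\ge1$, let $U_\beta(\bot)=0$ and
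$$W_\beta(s,a)=r(s,a)+\log\sum_{s'}\tau(s'|s,a)e^{U_\beta(s')},\qquad U_\beta(s)=\frac1\beta\log\sum_a p(a|s)e^{\beta W_\beta(s,a)}.$$
The *cooled policy* $\sigma_\beta=\mathcal C_\beta(p)$ is
$$\sigma_\beta(a|s)=p(a|s)\,e^{\beta(W_\beta(s,a)-U_\beta(s))}.$$
We also put $\nu_\beta(s'|s,a)=\tau(s'|s,a)\,e^{r(s,a)+U_\beta(s')-W_\beta(s,a)}$.

Cooling has a variational description. Call a policy $\pi$ together with a transition kernel $\nu$ *admissible* if their chain moves along live pairs and successors and reaches $\bot$ almost surely. For such a chain started at $s$, and for $\beta\in[1,\infty]$, let
$$F_\beta^{\pi,\nu}(s)=\mathbb E\sum_t\Big[r-\mathrm{KL}(\nu\|\tau)-\tfrac1\beta\mathrm{KL}(\pi\|p)\Big].$$
Each term is evaluated at $(s_t,a_t)$ or $s_t$, as appropriate.

**Proposition 4.2 (Properties of cooling).** *The equations of Definition 4.1 have a unique solution, and the following hold.*

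1. *$\mathcal C_1=\mathcal G$. For deterministic dynamics, $\sigma_\beta$ is the prior conditioned on success under the reward $\beta r$.*
2. *For every admissible $(\pi,\nu)$,*
$$F_\beta^{\pi,\nu}(s)=U_\beta(s)-\mathbb E\sum_t\Big[\mathrm{KL}(\nu\|\nu_\beta)+\tfrac1\beta\mathrm{KL}(\pi\|\sigma_\beta)\Big].\tag{1}$$
3. *$V^*-L/\beta\le U_\beta\le V^*$. For $\rho\ge1$, both $U_{\rho\beta}-U_\beta$ and $W_{\rho\beta}-W_\beta$ are at most $(1-1/\rho)L/\beta$.*

### 4.1 The exchange rate

The comparison with re-training depends on how often chance intervenes, and on how much is left to learn when it does. Call a pair *random* if it has at least two successors.

**Definition 4.3 (Type and exchange rate).** Let $m\in\{0,1,\dots,\infty\}$ and $\lambda\in(0,1]$. An MDP with a prior has *type* $(m,\lambda)$ if

- every path passes through random pairs at most $m$ times, and
- $v^p(s')\ge\lambda v^*(s')$ for every successor $s'$ of a random pair.

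For $\lambda<1$, the *exchange rate* $\rho_m=\rho_m(\lambda)$ is defined by
$$\rho_0=1,\qquad \rho_{m+1}=\frac{\rho_m-1-\log(\lambda\rho_m)}{1-\lambda},\qquad \rho_\infty=\frac1\lambda .$$
For $\lambda=1$ we set $\rho_m=1$.

Every MDP has type $(\infty,\lambda)$ for some $\lambda>0$. Deterministic MDPs have type $(0,1)$.

**Proposition 4.4.** *The sequence $\rho_m$ is non-decreasing, tends to $1/\lambda$, and satisfies $\rho_m\le1+m\log(1/\lambda)$ for finite $m$.*

## 5 RE-TRAINING AS COOLING

The training data of round $k$ are the successful trajectories of $\pi_{k-1}$, and $\pi_k$ minimises the log-loss on them. For trajectories started at $s$, the excess log-loss of another policy $\sigma$ is
$$\mathcal D_k^s(\sigma)=\mathbb E_{\pi_{k-1}}\Big[\sum_t\mathrm{KL}\big(\pi_k(\cdot|s_t)\,\|\,\sigma(\cdot|s_t)\big)\;\Big|\;s_0=s,\ \mathcal O\Big].$$

**Theorem 5.1 (Equivalence for arbitrary dynamics).** *Let the MDP have type $(m,\lambda)$ and put $\rho=\rho_m(\lambda)$. For all $k\ge1$, $s$ and $a$:*

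$$U_k(s)\ \le\ \frac1k\sum_{j=0}^{k-1}V_j(s)\ \le\ U_{\rho k}(s),\tag{a}$$

$$\mathcal D_k^s(\sigma_k)\ \le\ \Big(1-\frac1\rho\Big)\mathcal D_k^s(p),\tag{b}$$

$$\Big|\log\frac{\pi_k(a|s)}{\sigma_k(a|s)}\Big|\ \le\ \Big(1-\frac1\rho\Big)L.\tag{c}$$

By (a), $k$ rounds are worth an inverse temperature between $k$ and $\rho k$. By (b), one cooling step achieves at least a fraction $1/\rho\ge\lambda$ of the reduction in log-loss achieved by $k$ rounds, for any horizon and any number of states. The bound in (c) does not grow with $k$. In Example 1.1, the same quantity for the rescaled reward grows linearly in $k$.

### 5.1 Exact and eventual equivalence

If $\rho=1$, then (c) gives $\pi_k=\sigma_k$ for all $k$. For deterministic dynamics, Proposition 4.2(1) turns this into the temperature equality of Karwowski and Douglas. Exactness also holds for stochastic dynamics with $\lambda=1$, for instance when chance acts only after the last choice.

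Their folded sequences fit in as follows. We fold in $\log(\pi/p)$, where they write $\log\pi$. The two conventions agree for a uniform prior and a fixed horizon. For other priors the division is needed to avoid counting $p$ twice.

- With $r_k=r+\log(\pi_k/p)$ we have $pe^{r_k}=\pi_ke^r$, so conditioning $p$ with the weights $e^{r_k}$ gives $\pi_{k+1}$. This is their equality $\pi^{\mathcal F}_k=\pi_k$. All our results therefore apply to $\pi^{\mathcal F}_k$ as well.
- Under deterministic dynamics, each cumulative fold doubles the total reward, up to a constant depending on the initial state. Counting the first conditioning as step $1$, this gives $\pi^{\mathcal H}_{k+1}=\sigma_{2^k}=\pi_{2^k}$.

When $\lambda$ is small, the exchange rate can be large. But re-training improves the policy, so $\lambda$ approaches $1$ if we take a later iterate as the prior. This leads to a statement with no type parameter.

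**Theorem 5.2 (Eventual equivalence).** *In every MDP, for all $n\ge0$, $k\ge1$, $s$ and $a$,*
$$\Big|\log\frac{\pi_{n+k}(a|s)}{\mathcal C_k(\pi_n)(a|s)}\Big|\ \le\ \varepsilon_n:=L\big(1-e^{-L/(n+1)}\big)\ \le\ \min\Big\{L,\frac{L^2}{n+1}\Big\}.$$
*If episodes have at most $T$ actions, the KL divergence between the trajectory laws of the two policies under the true dynamics is at most $T\varepsilon_n^2/8$, in either direction.*

Thus, for $L>0$, solving $\lceil L^2/\varepsilon\rceil$ Bellman equations reproduces any iterate, however late, to within a factor $e^{\pm\varepsilon}$ in every action probability. This does not follow from convergence of the values alone. It includes actions of exponentially small probability, and the way probability is split between tied or nearly tied actions.

## 6 LIMITS OF THE CORRESPONDENCE

The exchange rate cannot be lowered for any type.

**Theorem 6.1 (Sharpness).** *Let $1\le m\le\infty$, $\lambda<1$ and $1\le\rho'<\rho_m(\lambda)$. There is a finite-horizon MDP of type $(m,\lambda)$ in which, for all large $k$, both (a) and (b) fail at some state when $\rho$ is replaced by $\rho'$.*

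One might hope that another treatment of chance would do better. A *temperature rule* consists of a number $\beta>0$ and any function $\Gamma$ of a probability law on $\mathbb R$ that maps the point mass at $c$ to $c$. It acts on a prior as in Definition 4.1, but with
$$W(s,a)=r(s,a)+\Gamma\big(\text{law of }U(s')\big).$$
Rescaling the reward uses $\Gamma=\frac1\beta\log\mathbb Ee^{\beta U}$, soft Q-learning uses $\Gamma=\mathbb EU$, and cooling uses $\Gamma=\log\mathbb Ee^U$.

**Theorem 6.2 (Optimality among temperature rules).** *Let $n\ge0$, $k=2(n+1)$ and $\ell\ge8$. For every temperature rule there is a two-step MDP with $L\le\ell+2$ such that the policy $\sigma$ obtained by applying the rule to $\pi_n$ satisfies*
$$\max_{s,a}\Big|\log\frac{\pi_{n+k}(a|s)}{\sigma(a|s)}\Big|\ \ge\ \frac1{768}\min\Big\{\ell,\frac{\ell^2}{n+1}\Big\}.$$

Finally, consider exact reproduction by several backward passes. We use the following two-step MDPs, with uniform priors. At the root, one action terminates and the other moves to $x$ or $y$ with equal probability. Both have reward $0$. State $x$ has one terminating action, with success probability $z\in(0,1)$. State $y$ has $k$ terminating actions, with success probabilities $0<w_1<\dots<w_k<1$.

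**Proposition 6.3 (No exact shortcut).** *Suppose that $\phi(w)\in\mathbb R^d$ is continuous in $w$, and that $\pi_k$ at the root is a function of $z$ and $\phi(w)$. Then $d\ge k$.*

A backward pass sends one number from $y$ to the root. So no scheme with fewer than $k$ continuous passes computes $\pi_k$ in all stochastic MDPs. This covers a single change of temperature for $k\ge2$, and cumulative folding with $1+\log_2k$ passes for $k\ge4$.

## 7 DISCUSSION

**The training–inference trade-off.** Under deterministic dynamics, all rounds of re-training can be exchanged for a change of temperature. Under stochastic dynamics, all but about $L^2/\varepsilon$ of them can, at accuracy $\varepsilon$. For small $\varepsilon$, this order of burn-in is necessary for any temperature rule.

**Limitations and future work.** We treat exact updates in finite MDPs, with no sampling or approximation error. Our values are log success probabilities, which differ from expected additive returns. Theorems 5.2 and 6.2 match only up to a universal constant, and we do not claim that the constant in Theorem 5.1(c) is optimal. We leave open the best accuracy attainable with $d<k$ general passes, such as several cooling steps in succession.

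## A PROOFS

### A.1 Proofs for Section 4

For a function $u\ge0$ on live states with $u(\bot)=1$, write
$$Ku(s,a)=e^{r(s,a)}\sum_{s'}\tau(s'|s,a)u(s').$$

**Lemma A.1 (Comparison).** *Let $\mathcal Bu(s)$ be either $\max_aKu(s,a)$ or $\big(\sum_a\mu(a|s)Ku(s,a)^\beta\big)^{1/\beta}$, where $\beta\ge1$, $\mu\ge0$ and $\sum_a\mu(a|s)\le1$. Then $\mathcal B$ has a unique fixed point $u^\circ$. Moreover, $u\le\mathcal Bu$ implies $u\le u^\circ$, and $u\ge\mathcal Bu$ implies $u\ge u^\circ$.*

*Proof.* By the triangle inequality,
$$|\mathcal Bu-\mathcal Bu'|(s)\le\max_a\sum_{s'\ne\bot}\tau(s'|s,a)\,|u-u'|(s').$$
Iterating this and using the termination assumption, $\mathcal B^{N_0}$ is a contraction in the maximum norm. So $\mathcal B^iu$ converges to a unique fixed point. The two implications follow because $\mathcal B$ is monotone. ∎

The functions $v^\pi$ and $v^*$ are fixed points of this kind. In particular $v^\pi\le v^*$, and $\pi^*$ uses only actions with $Q^{\pi^*}(s,a)=V^*(s)$, so $\mathcal G(\pi^*)=\pi^*$.

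We also need the known monotonicity of re-training. By Cauchy–Schwarz,
$$\sum_a\pi_{j+1}(a|s)\,q_j(s,a)=\frac{\sum_a\pi_j(a|s)\,q_j(s,a)^2}{v_j(s)}\ge v_j(s).$$
Lemma A.1 with $\mu=\pi_{j+1}$ and $\beta=1$ now gives
$$V_j\le V_{j+1},\qquad Q_j\le Q_{j+1}.\tag{2}$$
Hence every $\pi_j$ is positive on all live pairs.

*Proof of Proposition 4.2.* Definition 4.1 says that $e^{U_\beta}$ is a fixed point of the operator of Lemma A.1 with $\mu=p$. Call this operator $\mathcal B_\beta$. We have $v^p\le\mathcal B_\beta v^p$ by the power-mean inequality, and $v^*\ge\mathcal B_\beta v^*$. So the fixed point lies between $v^p$ and $v^*$. Therefore $U_\beta$ exists, is unique and finite, and is at most $V^*$.

(1) For $\beta=1$ the equations are those of $V^p$ and $Q^p$. For deterministic dynamics, $\beta U_\beta$ and $\beta W_\beta$ solve those same equations with reward $\beta r$.

(2) At every step of the chain,
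$$r(s_t,a_t)-\log\frac{\nu_\beta}{\tau}(s_{t+1}|s_t,a_t)-\frac1\beta\log\frac{\sigma_\beta}{p}(a_t|s_t)=U_\beta(s_t)-U_\beta(s_{t+1}).$$
A finite chain that is absorbed almost surely has finite expected length. Summing over $t$ and taking expectations gives (1).

(3) The pair $(\pi^*,\tau^{\pi^*})$ describes the successful trajectories of $\pi^*$, so it is admissible. Along its chain, $r-\log(\tau^{\pi^*}/\tau)=V^*(s_t)-V^*(s_{t+1})$. Hence
$$F_\beta^{\pi^*,\tau^{\pi^*}}(s)=V^*(s)-L(s)/\beta,\tag{3}$$
and (1) gives $U_\beta\ge V^*-L/\beta$.

The pair $(\sigma_{\rho\beta},\nu_{\rho\beta})$ gives positive probability to every live step, and every live state has a path to $\bot$. So this pair is admissible too. For it, (1) gives $F_{\rho\beta}=U_{\rho\beta}$, $F_\beta\le U_\beta$ and $F_\infty=\lim_{b\to\infty}F_b\le V^*$. Since $F_b$ is affine in $1/b$,
$$U_{\rho\beta}=\tfrac1\rho F_\beta+\big(1-\tfrac1\rho\big)F_\infty\le U_\beta+\big(1-\tfrac1\rho\big)(V^*-U_\beta)\le U_\beta+\big(1-\tfrac1\rho\big)\frac L\beta .$$
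The bound for $W$ follows from its definition. ∎

*Proof of Proposition 4.4.* Let $\lambda<1$, $B=\log(1/\lambda)$ and
$$f(\eta)=\frac{\eta-1-\log(\lambda\eta)}{1-\lambda},\qquad\text{so that}\qquad f(\eta)-\eta=\frac{\lambda\eta-1-\log(\lambda\eta)}{1-\lambda}.$$
On $[1,1/\lambda]$, the function $f$ is strictly increasing. The difference $f(\eta)-\eta$ is decreasing there and vanishes only at $1/\lambda$. So $\rho_m$ increases strictly to $1/\lambda$. Each increment is at most $f(1)-1=B/(1-e^{-B})-1$, which is at most $B$ because $(1+B)e^{-B}\le1$. ∎

### A.2 Proof of Theorem 5.1

Fix $k$ and write $\bar V=\frac1k\sum_{j<k}V_j$ and $\bar Q=\frac1k\sum_{j<k}Q_j$. Multiplying the $k$ updates gives
$$\pi_k(a|s)=p(a|s)\,e^{k(\bar Q(s,a)-\bar V(s))}.\tag{4}$$

**Lemma A.2 (Lower bound).** *$\bar V\ge U_k$ and $\bar Q\ge W_k$.*

*Proof.* Hölder's inequality gives
$$e^{\bar Q}=\prod_{j<k}(Kv_j)^{1/k}\ge K\Big(\prod_{j<k}v_j^{1/k}\Big)=Ke^{\bar V}.$$
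Summing (4) over $a$ yields $e^{\bar V}=\big(\sum_ap\,e^{k\bar Q}\big)^{1/k}\ge\mathcal B_ke^{\bar V}$. By Lemma A.1, $\bar V\ge U_k$. Then $e^{\bar Q}\ge Ke^{U_k}=e^{W_k}$. ∎

For the upper bound we need a potential. Its concavity in a log-ratio $\delta$ will handle the agent's moves, and its convexity in $1-e^{-\delta}$ will handle the environment's. For $\eta\in[1,1/\lambda]$ and $\delta\ge0$, let
$$\psi_\eta(\delta)=\int_0^\delta\max\{\eta e^{-t},1\}\,dt .$$

**Lemma A.3 (Potential).** *The function $\psi_\eta$ is concave, non-decreasing in $\eta$, and satisfies*
$$1\le\psi_\eta'\le\eta,\qquad \eta(1-e^{-\delta})\le\psi_\eta(\delta)\le\eta\delta .$$
*If $\lambda<1$ and $\delta\le B=\log(1/\lambda)$, then also $\psi_\eta(\delta)\le f(\eta)(1-e^{-\delta})$.*

*Proof.* Only the last claim is not immediate from the integrand. As a function of $x=1-e^{-\delta}$, $\psi_\eta$ has derivative $\max\{\eta,1/(1-x)\}$, so it is convex. On $[0,1-\lambda]$ it therefore lies below its chord. Since $\psi_\eta(B)=\eta-1+B-\log\eta$, the chord has slope $f(\eta)$. ∎

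**Lemma A.4 (Upper bound).** *Let $\beta=\rho k$ and $\nu=\tau_{k-1}$. Then $\bar V\le F_\beta^{\pi_k,\nu}\le U_\beta$ and $\bar Q\le W_\beta$.*

*Proof.* Let $m(s)\le m$ be the supremum of the number of passages through random pairs on paths from $s$. Put $\eta(s)=\rho_{m(s)}\le\rho$. For $j<k$ define
$$\delta_j(s)=V_{k-1}(s)-V_j(s),\qquad \delta_j(s,a)=Q_{k-1}(s,a)-Q_j(s,a).$$
By (2), these are non-negative and non-increasing in $j$. Set
$$\Phi(s)=V_{k-1}(s)-\frac1\beta\sum_{j<k}\psi_{\eta(s)}\big(\delta_j(s)\big),\qquad \Phi(s,a)=Q_{k-1}(s,a)-\frac1\beta\sum_{j<k}\psi_{\eta(s)}\big(\delta_j(s,a)\big).$$
Then $\Phi(\bot)=0$. Since $\psi_{\eta(s)}(\delta)\le\rho\delta$ and $\beta=\rho k$,
$$\bar V(s)\le\Phi(s),\qquad\bar Q(s,a)\le\Phi(s,a).\tag{5}$$

*The agent's move.* Fix $s$, and put
$$g_j(a)=Q_j(s,a)-V_j(s)=\log\frac{\pi_{j+1}(a|s)}{\pi_j(a|s)},\qquad c_j=\psi_{\eta(s)}'\big(\delta_j(s)\big),\qquad c_{-1}=0.$$
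We have $1\le c_0\le\dots\le c_{k-1}\le\rho$, and $\delta_j(s,a)-\delta_j(s)=g_{k-1}(a)-g_j(a)$. Bounding $\psi_{\eta(s)}$ by its tangent at each $\delta_j(s)$, and then summing by parts,
$$\begin{aligned}
\beta\big(\Phi(s,a)-\Phi(s)\big)&\ge\Big(\beta-\sum_{j<k}c_j\Big)g_{k-1}(a)+\sum_{j<k}c_j\,g_j(a)\\
&=\Big(\beta-\sum_{j<k}c_j\Big)\log\frac{\pi_k(a|s)}{\pi_{k-1}(a|s)}+\sum_{j<k}(c_j-c_{j-1})\log\frac{\pi_k(a|s)}{\pi_j(a|s)} .
\end{aligned}$$
All the coefficients are non-negative. Averaging over $a\sim\pi_k(\cdot|s)$ turns each logarithm into a KL divergence. Keeping only the term $j=0$ of the last sum, whose coefficient is at least $1$, we get
$$\Phi(s)\le\sum_a\pi_k(a|s)\,\Phi(s,a)-\frac1\beta\mathrm{KL}(\pi_k\|p).\tag{6}$$

*The environment's move.* Fix $(s,a)$ and let $s'\sim\nu(\cdot|s,a)$. The definition of $\tau_{k-1}$ gives
$$Q_{k-1}(s,a)=r(s,a)-\mathrm{KL}(\nu\|\tau)+\mathbb E\,V_{k-1}(s'),\qquad \mathbb E\,e^{-\delta_j(s')}=e^{-\delta_j(s,a)}.\tag{7}$$
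We claim that
$$\mathbb E\,\psi_{\eta(s')}\big(\delta_j(s')\big)\le\psi_{\eta(s)}\big(\delta_j(s,a)\big).$$

If there is only one successor, then $\delta_j(s')=\delta_j(s,a)$ and $\eta(s')\le\eta(s)$, so the claim holds.

If the pair is random, then $\delta_j(s')\le V^*(s')-V^p(s')\le\log(1/\lambda)$. For $\lambda=1$, both sides of the claim vanish. For $\lambda<1$, we have $m(s)\ge m(s')+1$ and hence $f(\eta(s'))\le\eta(s)$. This includes infinite values of $m(\cdot)$, because $f(1/\lambda)=1/\lambda$. By Lemma A.3 and (7),
$$\mathbb E\,\psi_{\eta(s')}\big(\delta_j(s')\big)\le\eta(s)\,\mathbb E\big[1-e^{-\delta_j(s')}\big]=\eta(s)\big(1-e^{-\delta_j(s,a)}\big)\le\psi_{\eta(s)}\big(\delta_j(s,a)\big).$$

This proves the claim. Together with the first identity in (7), it gives
$$\Phi(s,a)\le r(s,a)-\mathrm{KL}(\nu\|\tau)+\mathbb E\,\Phi(s').\tag{8}$$

*Summation.* The pair $(\pi_k,\nu)$ describes the successful trajectories of $\pi_{k-1}$, so it is admissible. Summing (6) and (8) along its chain gives $\Phi(s)\le F_\beta^{\pi_k,\nu}(s)$, which is at most $U_\beta(s)$ by (1). Substituting $\Phi(s')\le U_\beta(s')$ into (8) gives
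$$\Phi(s,a)\le W_\beta(s,a)-\mathrm{KL}(\nu\|\nu_\beta)\le W_\beta(s,a).$$
The lemma now follows from (5). ∎

*Proof of Theorem 5.1.* Part (a) is contained in Lemmas A.2 and A.4.

For (b), evaluate $F$ at the pair $(\pi_k,\tau_{k-1})$. The two lemmas give $U_k\le F_{\rho k}$. By (1),
$$\mathcal D_k^s(\sigma_k)\le k\big(U_k(s)-F_k(s)\big)\le k\big(F_{\rho k}(s)-F_k(s)\big)=\Big(1-\frac1\rho\Big)\mathcal D_k^s(p).$$

For (c), equation (4) gives
$$\log\frac{\pi_k(a|s)}{\sigma_k(a|s)}=k\big(\bar Q-W_k\big)(s,a)-k\big(\bar V-U_k\big)(s).\tag{9}$$
By the two lemmas and Proposition 4.2(3), both $k(\bar Q-W_k)$ and $k(\bar V-U_k)$ take values in $[0,(1-1/\rho)L]$. ∎

### A.3 Proof of Theorem 5.2

We apply Theorem 5.1 with $\pi_n$ as the prior. This changes neither the live states and pairs nor $\pi^*$. It remains to bound the new values of $\lambda$ and $L$.

By (2), Lemma A.2 and Proposition 4.2(3),
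$$V_n\ge\frac1{n+1}\sum_{j\le n}V_j\ge U_{n+1}\ge V^*-\frac L{n+1}.$$
So with prior $\pi_n$, the MDP has type $(\infty,e^{-L/(n+1)})$, and $1/\rho=e^{-L/(n+1)}$.

Let $L_j(s)$ be $L(s)$ computed with prior $\pi_j$. Apply (1) and (3) with this prior and $\beta=1$, for which the cooled policy is $\pi_{j+1}$ and the cooled value is $V_j$. This gives
$$V^*(s)-L_j(s)\le V_j(s)-L_{j+1}(s).$$
Since $V_j\le V^*$, we get $L_{j+1}(s)\le L_j(s)$, and so $L_n(s)\le L$. Theorem 5.1(c) now gives the first claim.

By (9), at each state either policy is an exponential tilt of the other by a function whose range has length at most $\varepsilon_n$. Hoeffding's lemma bounds the KL divergence at that state by $\varepsilon_n^2/8$. The chain rule gives the second claim. ∎

### A.4 Proofs for Section 6

*Proof of Theorem 6.1.* Since $\rho_m\uparrow\rho_\infty$, we may assume that $m$ is finite. Let $B=\log(1/\lambda)$ and let $N$ be a large integer. Constants in $O(\cdot)$ depend only on $m$ and $\lambda$. For $0\le i<m$ put
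$$b_i=B-\log\rho_i>0,\qquad\theta_i=\frac{1-1/\rho_i}{1-\lambda}\in[0,1).$$

*Construction.* Each of the states $y_0,\dots,y_{m-1}$ has two actions. At $y_i$:

- *quit* has reward $-B$ and terminates;
- *go* has reward $0$, moves to $y_{i-1}$ with probability $\theta_i$, and otherwise terminates.

The prior odds of go to quit are $e^{-Nb_i}$. Since $\theta_0=0$, no state $y_{-1}$ is needed, and terms with index $-1$ below are zero. A further state $z$ has a single action, with reward $0$, which moves to $y_{m-1}$ with probability $N^{-1/2}$ and otherwise terminates.

All success probabilities lie in $[\lambda,1]$, and there are $m$ random pairs. So the type is $(m,\lambda)$.

*Re-training.* We show by induction on $i$ that
$$E_i:=\sum_{j<N}\big(v_j(y_i)-\lambda\big)+\sum_{j\ge N}\big(1-v_j(y_i)\big)=O(1).$$
Write $q_j=q_j(y_i,\text{go})=1-\theta_i\big(1-v_j(y_{i-1})\big)\ge1/\rho_i$. The log-odds of go after $j$ rounds are
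$$\Omega_j=(j-N)b_i+\sum_{l<j}\log(\rho_iq_l).$$
Each summand satisfies $0\le\log(\rho_iq_l)\le\rho_i\theta_i\big(v_l(y_{i-1})-\lambda\big)$. Hence $\Omega_j\ge(j-N)b_i$ for all $j$, and $\Omega_j\le(j-N)b_i+\rho_iE_{i-1}$ for $j<N$.

For $j<N$ we use $v_j(y_i)-\lambda\le e^{\Omega_j}$. For $j\ge N$ we use $1-v_j(y_i)\le e^{-\Omega_j}+\theta_i\big(1-v_j(y_{i-1})\big)$. Summing two geometric series gives $E_i=O(1)$.

It follows that
$$G:=-\sum_{j\ge0}V_j(z)=-\sum_{j\ge0}\log\Big(1-\frac{1-v_j(y_{m-1})}{\sqrt N}\Big)=(1-\lambda)\sqrt N+O(1).$$

*Cooling.* By induction on $i$, the limit $\ell_i=\lim_{\beta\to\infty}\big(-\beta U_\beta(y_i)\big)$ exists. Indeed, $\beta W_\beta(y_i,\text{go})\to-\theta_i\ell_{i-1}$ and $\lambda^\beta\to0$, so
$$\ell_i=-\log p(\text{go}|y_i)+\theta_i\ell_{i-1}.\tag{10}$$
The recursion defining $\rho_{i+1}$ reads $b_i+\theta_i(1-\lambda)\rho_i=(1-\lambda)\rho_{i+1}$. Therefore $\ell_i=N(1-\lambda)\rho_{i+1}+O(1)$, and
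$$\ell:=\lim_{\beta\to\infty}\big(-\beta U_\beta(z)\big)=\frac{\ell_{m-1}}{\sqrt N}=\rho_m(1-\lambda)\sqrt N+O(1).$$

*Failure of (a).* As $k\to\infty$, we have $\sum_{j<k}V_j(z)\to-G$ and $kU_{\rho'k}(z)\to-\ell/\rho'$. For large $N$, $G<\ell/\rho'$. So the upper bound in (a) fails at $z$ for all large $k$.

*Failure of (b).* Put $G'=G+N^{1/4}$, which is less than $\ell$ for large $N$. Add a state $x$ with two terminating actions, of rewards $0$ and $-B$, the first having prior probability $e^{-G'}$. Add a root $o$ with two equally likely actions of reward $0$, leading surely to $z$ and to $x$. The type is unchanged.

Fix $N$ and let $k\to\infty$. Then $\sum_{j<k}V_j(x)=kU_k(x)\to-G'$. The log-odds of choosing $z$ at the root tend to $N^{1/4}$ under $\pi_k$, and to $G'-\ell$ under $\sigma_k$. The root term alone gives
$$\liminf_k\mathcal D_k^o(\sigma_k)\ge\big(1-e^{-N^{1/4}}\big)(\ell-G')-\log2 .$$
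Moreover, $\pi_k(\text{go}|y_i)\to1$ and $\tau_{k-1}\to\tau$. By (10), $\mathcal D^z_k(p)\to\ell$, and similarly $\mathcal D_k^x(p)\to G'<\ell$. Hence
$$\limsup_k\mathcal D_k^o(p)\le\ell+\log2 .$$
As $N\to\infty$, the ratio of these two bounds tends to $1-1/\rho_m$, which exceeds $1-1/\rho'$. ∎

*Proof of Theorem 6.2.* Put $j_0=2n+1$ and $b=\ell/j_0$. State $y$ has two terminating actions, with rewards $0$ and $-b$ and prior odds $e^{-\ell}:1$. Let $h\in[-b,0]$ be the value $U(y)$ that the rule assigns under the prior $\pi_n(\cdot|y)$. State $x$ has one terminating action, with reward $h$.

The root has three equally likely actions of reward $0$. Action $a_x$ leads to $x$, action $a_y$ leads to $y$, and action $a_c$ leads to each with probability $\frac12$. Then $L\le\log3+\log(1+e^\ell)\le\ell+2$.

Since $U(x)=U(y)=h$, the rule gives all three root actions the same value. So $\sigma=\pi_n$ at the root. Let $\Delta(a)=\log\big(\pi_{n+k}(a)/\pi_n(a)\big)$ there. Then
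$$D:=\Delta(a_c)-\frac{\Delta(a_x)+\Delta(a_y)}2=\sum_{j=n}^{n+k-1}\log\cosh\frac{V_j(y)-h}2,$$
and $\max_a|\Delta(a)|\ge D/2$.

We have $v_j(y)=Z_{j+1}/Z_j$, where
$$Z_j=e^{-\ell}+e^{-jb}=2e^{-(\ell+jb)/2}\cosh\frac{(j-j_0)b}2 .$$
The index $j_0$ splits the range of summation into two halves of length $n+1$. Subtracting the first half from the second cancels $h$, so
$$\sum_{j=n}^{n+k-1}|V_j(y)-h|\ \ge\ \log\frac{Z_{n+k}Z_n}{Z_{j_0}^2}=2\log\cosh\frac{(n+1)b}2\ \ge\ 2\Big(\frac\ell4-\log2\Big)\ \ge\ \frac\ell4 .$$
The function $\log\cosh$ is even and convex, and $\log\cosh t\ge\frac13\min\{t,t^2\}$ for $t\ge0$. By Jensen's inequality,
$$D\ge k\log\cosh\frac{\ell}{8k}\ge\min\Big\{\frac\ell{24},\frac{\ell^2}{384(n+1)}\Big\}.$$
Halving this bound proves the theorem. ∎

*Proof of Proposition 6.3.* Let $M_j=\frac1k\sum_iw_i^j$, so that $M_0=1$ and $v_j(y)=M_{j+1}/M_j$. By (4), the odds of the non-terminating root action under $\pi_k$ are
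$$2^{-k}\prod_{j<k}\big(z+v_j(y)\big).$$
Thus $\phi(w)$ determines this polynomial in $z$, and hence its roots. By (2) the numbers $v_j(y)$ are non-decreasing in $j$, so each of them is determined. They determine $M_1,\dots,M_k$, and Newton's identities then determine $w$.

So $\phi$ is a continuous injection from a non-empty open subset of $\mathbb R^k$ into $\mathbb R^d$. By Brouwer's invariance of domain, such a map exists only if $d\ge k$. ∎
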